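# Markov Pricing in Online Markets with Unlimited Capacity: No Collusion with Two Sellers, and a Folk Theorem for Mature Contested Markets with Three or More

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study far-sighted price competition in the online market of Ma, Huang, Başar, Liu, and Chen, where reputations follow a Pólya urn driven by ratings and transaction counts. Sellers have unlimited capacity and cannot price below cost, and one seller serves each time slot. They foresee how every sale moves the reputations, and base their prices only on the current counts.

With two sellers of unequal reputation, every Markov perfect equilibrium, pure or mixed and for every discount factor, has the same outcome: the leader serves all buyers at the single-slot competitive price.

With three or more sellers, the conclusion reverses in *contested* markets. These are markets in which every seller can cover his cost, one seller is strictly weakest, and the leader prefers his historical share of sales at the monopoly price to all sales at the competitive price. As sellers become patient and the market becomes old relative to their horizon, pure Markov equilibria attain every limit payoff of history-dependent equilibria. This holds for every arrival distribution with finite mean. If arrivals are bounded, such equilibria can also maintain monopoly prices forever and steer the market to any contested state with the same weakest seller. The final ranking of the other sellers is then arbitrary, whatever their ratings.

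## I. Introduction

### A. Background and Motivation

Online platforms display each seller's rating and number of completed transactions. A sale therefore earns a profit today and also improves the seller's standing against his rivals.

Ma et al. [1] proposed a model of this feedback. In their unlimited capacity scenario, a large reputation gap leads to monopoly, while sellers with close reputations can share the market at high prices. Their simulations suggest that ratings decide who leads in the long run.

Their analysis rests on two assumptions. First, sellers plan as if reputations will never change, so the value of building a reputation does not enter their decisions. Second, market sharing is enforced by monitoring rivals' prices and remembering any deviation forever. We remove both assumptions and ask what the displayed counts alone can sustain.

### B. Model and Problem Formulation

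Our sellers maximize their true discounted profits, and their prices depend only on the current transaction counts. The solution concept is Markov perfect equilibrium (MPE) [2]. We ask two questions:

- *Prices:* Can the counts support prices above the competitive level?
- *Reputations:* Is the long-run ranking determined by ratings, by history, or by neither?

The counts are a poor record. They show neither the prices nor the order of past sales. With random arrivals, a stolen sale may also look exactly like a busy day.

### C. Solutions and Contributions

Throughout, capacity is unlimited, prices are at least the cost, and a tie is resolved in favor of a single seller.

- *Two Sellers (Theorem 1):* For every discount factor and every tie rule, the seller with the higher reputation serves all buyers at the single-slot competitive price in every MPE.
- *A Markov Folk Theorem (Theorem 2):* Consider three or more patient sellers in a contested market that is old relative to their horizon. In the limit, pure MPE attain all feasible and individually rational payoffs. Remembering the full history of prices would add nothing.
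- *Stable States (Theorem 3):* In the same markets with bounded arrivals, any contested state with the same weakest seller is the long-run state of an MPE with monopoly prices. Up to equality, our condition on the leader's share is also necessary for a long-run state with positive shares.

Thus the arrival of one small seller can make a cartel possible in a market where every MPE was competitive.

Section II reviews the literature and Section III presents the model. Sections IV and V analyze the two scenarios. Section VI gives examples and Section VII concludes. Proofs are in the appendices.

## II. Literature Review

### A. Competition with Cumulative Advantage

Urn models of competition appear in [3], and with strategic players in [4]. Cabral and Riordan [5] and Besanko et al. [6] study Markov pricing in a duopoly with a finite learning curve. Mookherjee and Ray [7] study collusion under learning-by-doing, using history-dependent strategies. Here the counts never stop mattering, so there is no terminal state from which to solve backward.

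### B. Sequential Auctions

Gale and Stegeman [8] showed that prices weakly decline in a finite sequence of auctions with two bidders, in the equilibrium that survives iterated weak dominance. Narayan, Prebet, and Vetta [9] showed that this can fail with three bidders. These are the closest precursors of our dichotomy.

Our two-seller proof uses the idea behind [8] that two wins can be exchanged in time. We apply it to all mixed Markov equilibria of an infinite game with random transitions. Lemma 4 adapts the ascending-price argument of Paes Leme, Syrgkanis, and Tardos [10] to price floors.

### C. Collusion in Dynamic Games

The folk theorems for stochastic games in [11], [12] use history-dependent strategies, and assume that the initial state becomes irrelevant. Maskin and Tirole [13] obtain high Markov prices when a rival's committed price is part of the state. Collusion by monitoring sales is studied in [14], and cooperation by counting chips in [15].

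Our construction borrows the threshold test of Green and Porter [16], and the idea from [17] that one test can protect a long block of periods. To our knowledge, no earlier work proves a folk theorem for Markov strategies whose only state is cumulative sales.

## III. System Model

### A. Seller Reputation

There are $S\ge2$ sellers with fixed ratings $\omega_s>0$. The state is the vector $X\in\mathbb Z_{\ge1}^S$ of transaction counts. We write $|X|=\sum_sX_s$, and $e_s$ for the $s$-th unit vector. As in [1], the reputation of seller $s$ is
$$r_s(X)=\frac{\omega_sX_s}{\sum_i\omega_iX_i}.$$
It depends only on the share vector $x=X/|X|$, which lies in the open simplex $\Delta$. We evaluate functions of the reputations at $X$ or at $x$ interchangeably.

### B. Interactions between Sellers and Buyers

In each slot, the sellers simultaneously offer prices $p_s\in[c,\rho r_s)$ or make no offer. Here $c>0$ is the unit cost and $\rho$ is the buyers' evaluation parameter. We assume $\rho>Sc$, so that a seller with the highest reputation can always make an offer.

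Then $K$ buyers arrive, where $K\ge1$ is i.i.d. across slots with mean $\lambda<\infty$. A buyer who buys an amount $z$ from seller $s$ obtains $\rho\log(1+r_sz)-p_sz$. He therefore chooses the lowest *adjusted price* $y_s=p_s/r_s$ and buys $\rho/p_s-1/r_s$ [1, Lemmas 1 and 2]. Each buyer counts as one transaction, so the state moves to $X+Ke_s$. If there is no offer, the state stays at $X$.

A tie is awarded to one of the tied sellers. The tie rule may be random, may depend on $X$ and the offers, and is part of the equilibrium. In [1], tied sellers instead split the buyers at random, which is one of our rules when $K\equiv1$. The equilibria that we construct give priority to one seller, in place of the $\varepsilon$-undercutting in [1].

From now on, offers are stated as adjusted prices. Let $a_s=c/r_s$ be the *adjusted cost*. Seller $s$ can offer any $y\in[a_s,\rho)$, and is *viable* if $a_s<\rho$. His profit per buyer, or *margin*, is
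$$g(y,a_s)=(1-a_s/y)(\rho-y).$$
It is strictly concave in $y$ and peaks at $m(a_s)=\sqrt{a_s\rho}$, which corresponds to the monopoly price $p_s=\sqrt{c\rho r_s}$. The best margin at an adjusted price of at most $y$ is
$$G(y,a)=\max_{c\le z\le\min\{y,\rho\}}g(z,a)^+\in[0,\rho].$$
The monopoly margin and the single-slot competitive margin are
$$\pi_s^{\rm mon}=G(\infty,a_s),\qquad \pi_s^{\rm NE}=\min_{j\ne s}G(a_j,a_s).$$

Consider the functions $G(\bar y,a_s(X))$ with $\bar y$ constant, the functions $G(a_j(X),a_s(X))$ with $j\ne s$, and their minima. They have two properties.

- **(F1)** They are nondecreasing in $X_s$ and nonincreasing in every other count. Indeed, $G$ is nondecreasing in $y$ and nonincreasing in $a$, and $G(\theta y,\theta a)\le G(y,a)$ for $\theta\ge1$.
- **(F2)** They are Lipschitz in $x$, because $G$ is a Lipschitz function of $\min\{y,\rho\}$ and $\min\{a,\rho\}$. Hence $\kappa$ further transactions change them by at most $C\kappa/|X|$, for a constant $C$.

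### C. Dynamic Game

**Game 1 (Dynamic Seller Competition with Evolving Reputations).**

- *Players:* the $S$ sellers.
- *Strategies:* a Markov strategy assigns a possibly random offer to each state.
- *Payoffs:* the expected total profit $V_s(X)$, with discount factor $\delta\in(0,1)$.

An MPE consists of Markov strategies and a tie rule under which no seller can gain by deviating, from any state. Let $h=1/(1-\delta)$ be the sellers' *horizon*. Since $0\le V_s\le\lambda\rho h$, it suffices to check one-slot deviations.

Empty slots, as under Poisson arrivals, need no separate treatment. If they have probability $P_0$, we condition on $K\ge1$ and replace $\delta$ by $\delta(1-P_0)/(1-\delta P_0)$.

We describe a slot served by seller $s$ with the operator
$$T_sf(X)=\mathbb E f(X+Ke_s).$$
These operators commute.

### D. Competitive Benchmark

Let $\ell$ and $j$ be the sellers with the highest and second highest reputations, with equal reputations ordered by index. In *competitive play*, $\ell$ offers $\min\{a_j,m(a_\ell)\}$ and wins ties, $j$ offers $a_j$ if he is viable, and nobody else offers. The resulting values are
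$$V_\ell^{\rm NE}(X)=\lambda\sum_{t\ge0}\delta^tT_\ell^t\pi_\ell^{\rm NE}(X),\qquad V_s^{\rm NE}(X)=0\quad(s\ne\ell).$$

**Lemma 1.**

(a) *A seller $s$ with the strictly highest reputation can secure any payoff below $V_s^{\rm NE}(X)$ against arbitrary strategies.*

(b) *Suppose that competitive play is used on a set of states that is closed under sales by the top two sellers. Then $V=V^{\rm NE}$ on this set, and no one-slot deviation is profitable there. In particular, competitive play at all states is an MPE.*

(c) *For every $s$ and $X$,*
$$\lambda h\,\pi_s^{\rm NE}(X)\le V_s^{\rm NE}(X)\le\lambda h\left(\pi_s^{\rm NE}(X)+C\lambda h/|X|\right).$$

*Proof.* See Appendix A.

## IV. Two-Seller Scenario

In this section $S=2$, and we fix an arbitrary MPE. We write $s$ for either seller and $j$ for his rival.

A seller cannot force his rival to sell, because the rival may make no offer. The first lemma shows that this does not matter.

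**Lemma 2.** *At every state, $V_s\ge\delta T_jV_s$.*

*Proof.* See Appendix B.

**Lemma 3.** *At every state, any sale almost surely takes place at an adjusted price of at most $\max\{a_1,a_2\}$.*

*Proof.* See Appendix C.

Intuitively, a seller who is waiting for his turn could take the current sale and give up a later one. The counts cannot distinguish the two orders. He is therefore willing to wait only if margins grow at least at the rate of interest. The same applies to his rival, and margins cannot grow forever.

**Theorem 1.** *Let $S=2$ and $r_1>r_2$ at the initial state. For every $\delta\in(0,1)$ and in every MPE, seller 1 almost surely serves every slot, at the price*
$$p_1=\min\left\{c\,r_1/r_2,\ \sqrt{c\rho r_1}\right\}$$
*given by the current reputations. In particular, $r_1\to1$.*

*Proof.* See Appendix D.

Thus the single-slot prediction of [1] is exact for two far-sighted Markov sellers. No reputation gap is needed for monopoly, and a better rating does not help the follower.

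## V. Scenario with Three or More Sellers

### A. Contested and Mature Markets

Let $S\ge3$. A share vector $x\in\Delta$ is *contested* if, with the weakest seller labeled $S$,
$$c/\rho<r_S(x)<r_s(x)\qquad\text{for all }s<S,\tag{1}$$
$$x_s\,\pi_s^{\rm mon}(x)>\pi_s^{\rm NE}(x)\qquad\text{for all }s.\tag{2}$$
Let $\Omega$ be the open set of vectors that satisfy (1) and (2). Given (1), condition (2) restricts only the leader. For any ratings, it holds when the two highest reputations are close enough.

A *maturing sequence* at $x^\circ$ is a sequence of discount factors $\delta$ and initial states $X^\circ$ such that, with $n=|X^\circ|$,
$$h\to\infty,\qquad h/n\to0,\qquad X^\circ/n\to x^\circ .$$
We suppress the index of the sequence. The symbols $o(\cdot)$ and $O(\cdot)$ refer to this limit and are uniform over states. The statements in Sections V-B and V-C hold far enough along the sequence.

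### B. Sellers' Pricing Strategies

We first explain the idea for three sellers. They sell in the order $1,3,2,3,1,\dots$, each until he reaches a quota. We call the weakest seller the *gatekeeper*, and his count serves as a clock.

If seller 1 or 2 gets too far ahead of the clock, play becomes competitive. The gatekeeper then faces two stronger rivals, and no single seller can let him sell. The clock stops, so the violation stays visible forever.

The gatekeeper himself needs no threat. His adjusted monopoly price is the highest, so selling early would require a price cut.

*1) Plans.* A *plan* from $x^\circ$ divides $[0,\infty)$ into finitely many intervals, each closed on the left. To interval $\iota$ it assigns sales shares $\sigma^\iota\in\Delta$ and price caps $\bar y_s^\iota\in(c,\infty]$, with $\bar y^\iota_S=\infty$.

Let $\xi(u)$ start at $x^\circ$ and move with velocity $\sigma^\iota$ on interval $\iota$. Let $J_\iota\subset\Delta$ be the closure of the segment traced by $\xi(u)/(1+u)$ on that interval. The plan is *admissible* if, for all $\iota$ and all $x\in J_\iota$:

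- **(A1)** $a_s(x)<a_S(x)<\rho$ for all $s<S$;
- **(A2)** $\bar y_s^\iota>a_s(x)$ and $\bar y_s^\iota>\min_{j\notin\{s,S\}}a_j(x)$ for all $s<S$;
- **(A3)** $v_s^\iota(x):=\sigma_s^\iota\,G(\bar y_s^\iota,a_s(x))>\pi_s^{\rm NE}(x)$ for all $s$.

Fix an admissible plan and a maturing sequence at $x^\circ$.

*2) Parameters.* Let $\psi(z)=\mathbb E(K-z)^+$ and $\epsilon=\psi(h^{1/4})+1/h+h/n$, so that $\epsilon\to0$. We choose an integer tolerance $W\ge0$ and a cycle length $L$ such that, with $\beta=\mathbb P(K>W)$,
$$W\le h^{1/4},\qquad \epsilon=o(\beta),\tag{3}$$
$$\sqrt h\le L=o(h),\qquad h\,\psi(W+1)=o(L),\qquad h\,\mathbb P(K>\gamma L)\to0\ \text{ for every }\gamma>0.\tag{4}$$

If $K$ has a largest value $K_{\max}$, take $W=K_{\max}-1$ and $L=\lceil\sqrt h\rceil$. Otherwise, first let $W\to\infty$ slowly enough for (3). Then let $L/h\to0$ slowly enough for (4), which is possible because $\psi(W+1)\to0$ and $z\,\mathbb P(K>z)\to0$.

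*3) Quotas.* Cycle $b=0,1,\dots$ uses the shares and caps of the interval containing $bL/n$. It has $S-1$ rounds, whose *runners* are the sellers $1,\dots,S-1$ in order. We number all rounds $k=0,1,\dots$ consecutively. Set $q^0=X^\circ$ and, if round $k$ has runner $s$,
$$q^{k+1}=q^k+L\sigma_se_s+\frac{L\sigma_S}{S-1}e_S.$$
The quota vector is $Q^k=\lceil q^k\rceil$, rounded coordinatewise. Fix $\gamma>0$ such that every nonzero increment of a quota is at least $3\gamma L$. Note that $W+1\le\gamma L$.

Since the plan has finitely many intervals, every round $k$ of cycle $b$ satisfies
$$Q^k=X^\circ+n\left(\xi(bL/n)-x^\circ\right)+O(L).\tag{5}$$
Hence states within $O(L)$ of $Q^k$ have shares within $o(1)$ of the relevant segment $J_\iota$. They satisfy (A1)–(A3) with uniform slack.

*4) States.* A state $X$ *belongs to round $k$* if
$$Q_S^k\le X_S<Q_S^{k+1}\qquad\text{and}\qquad X_j\ge Q_j^k\ \text{ for all }j<S.$$
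At such a state the gatekeeper is strictly weakest, by (5) and (A1). The state is *scheduled* if $X_j\le Q_j^{k+1}+W$ for all $j<S$, and *broken* otherwise. A state that belongs to no round is *free*. The initial state is scheduled.

*5) Offers.* At broken states, play is competitive.

At a scheduled state of round $k$, the runner $s$ is *active* if $X_s<Q_s^{k+1}$. Otherwise the gatekeeper is active. The active seller wins ties, and the offers are as follows.

- An active gatekeeper offers $m(a_S)$.
- An active runner offers $y=\min\{m(a_s),\bar y_s\}$. If $X_S>Q_S^k+W$, we call the state *guarded*, and he offers $y=\min\{m(a_s),\bar y_s,a_S\}$ instead.
- If an active runner offers $y<m(a_s)$, one *backup* seller $j\notin\{s,S\}$ with $a_j\le y$ also offers $y$. Such a seller exists by (A1) and (A2).

Nobody else offers. Play at free states is supplied by Lemma 4.

*6) Runs.* A *run* consists of the slots of one round in which the same seller is active. Its *excess* is the amount by which his final count exceeds his quota. Each count below the quota is visited at most once. So from any scheduled state and for every integer $z\ge0$,
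$$\mathbb P(\text{excess}>z)\le\sum_{d\ge1}\mathbb P(K>z+d)=\psi(z+1).\tag{6}$$

A runner's run ends at a scheduled state if its excess is at most $W$, and at a broken state otherwise. A gatekeeper's run ends at a free state only if he jumps past the whole next round, which has probability at most $\psi(\gamma L)\le\epsilon$. Otherwise the next runner becomes active, and his run is guarded only if the gatekeeper's excess was above $W$.

### C. Dynamic Game Analysis

**Lemma 4.** *The prescribed play extends to a pure Markov profile with no profitable one-slot deviation at any free state.*

*Proof.* See Appendix E.

Let $V$ denote the values of this profile. Every seller strictly prefers the schedule to competition.

**Lemma 5.** *There is a constant $\mu>0$ such that $V_i(X)\ge\lambda h(\pi_i^{\rm NE}(X)+\mu)$ for every seller $i$ and every scheduled $X$. Moreover, $V(X^\circ)/(\lambda h)\to v^1(x^\circ)$.*

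*Proof.* See Appendix F.

The next lemma measures the cost of a sale out of turn.

**Lemma 6.** *The following hold uniformly over scheduled states $X$.*

(a) *If $j<S$ is not active, then $V_i(X)-\delta T_jV_i(X)\to\infty$ for every seller $i$.*

(b) *If a runner is active and $X$ is not guarded, then $V_S(X)-\delta T_SV_S(X)\ge\lambda\pi_S^{\rm mon}(X)-o(1)$.*

*Proof.* See Appendix G.

Intuitively, each stolen slot in part (a) breaks the schedule with probability at least $\beta$. An obedient seller risks a breakdown only at the end of a long run.

**Lemma 7.** *The profile is an MPE.*

*Proof.* See Appendix H.

### D. Equilibrium Payoffs and Stable States

We call $V(X^\circ)/(\lambda h)$ the *normalized payoff*. The feasible and individually rational payoffs at $x^\circ$ form the set
$$\mathcal V(x^\circ)=\Big\{v:\ v_s\ge\pi_s^{\rm NE}(x^\circ)\ \text{for all }s,\quad\sum_s\frac{v_s}{\pi_s^{\rm mon}(x^\circ)}\le1\Big\}.$$

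**Theorem 2.** *Let $S\ge3$, let $K$ have finite mean, and consider any maturing sequence at $x^\circ\in\Omega$.*

(a) *Every limit point of normalized Nash equilibrium payoffs lies in $\mathcal V(x^\circ)$, even if strategies may depend on the full history of prices and sales.*

(b) *Every point of $\mathcal V(x^\circ)$ is the limit of normalized payoffs of pure MPE.*

*Proof.* See Appendix I.

The equilibria in part (b) are exact equilibria of the game with evolving reputations. They require no observation of rivals' prices.

With unbounded arrivals, the schedule can break down by accident, although too late to affect the limit payoffs. With bounded arrivals it never does.

**Theorem 3.** *Let $S\ge3$ and let $K$ be bounded.*

(a) *Let $x^\circ,x^*\in\Omega$. Far enough along any maturing sequence at $x^\circ$, there is a pure MPE in which every sale on the equilibrium path is at the seller's monopoly price $\sqrt{c\rho r_s}$, and the shares converge to $x^*$. For any ratings, $x^*$ can be chosen to give any strict reputation ranking of the sellers $1,\dots,S-1$.*

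(b) *In every MPE and for every $\delta$, the following holds almost surely. If the shares converge to some $x^*\in\Delta$, then $x_s^*\pi_s^{\rm mon}(x^*)\ge\pi_s^{\rm NE}(x^*)$ for all $s$.*

*Proof.* See Appendix J.

## VI. Numerical Examples

We use $c=0.1$ and $\rho=10$, as in [1].

### A. The Effect of a Third Seller

Take two equally rated sellers with counts in the proportion $50:45$. By Theorem 1, the leader initially charges $0.111$ in every MPE, and the follower never sells.

Now add an equally rated small seller, so that $x^\circ=(0.50,0.45,0.05)$. This market is contested, since $r_3>0.01$ and $x_1\pi_1^{\rm mon}\approx3.69>0.98\approx\pi_1^{\rm NE}$. With bounded arrivals, patient sellers, and a mature market, there is an MPE in which all three sell forever at prices close to $0.707$, $0.671$, and $0.224$.

### B. The Airbnb Market

One example in [1] has counts $(60,20,29,7,21,3)$ and ratings $(0.45,0.8,0.95,0.2,0.6,0.3)$. These shares are contested: $r_6\approx0.0105>0.01$, and the leader has $x_3\pi_3^{\rm mon}\approx1.41>0.19\approx\pi_3^{\rm NE}$.

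Theorem 2 therefore applies to mature markets with these shares, including under Poisson arrivals. With bounded arrivals, Theorem 3 gives an MPE in which seller 4, who has the worst rating, ends with the highest reputation. Both statements are asymptotic and concern large multiples of these counts.

## VII. Conclusion

We analyzed far-sighted sellers with unlimited capacity who price on the displayed transaction counts. With two sellers, every MPE is competitive and the initial leader wins. With three or more patient sellers in a mature contested market, the counts support the same limit payoffs as a complete price history. If arrivals are also bounded, neither ratings nor history determine the long-run leader.

These results describe which equilibria exist, and do not say which one sellers will select. The construction relies on the ban on below-cost prices, and Theorem 1 does not cover ties that split a slot's buyers. Removing these restrictions and treating limited capacities remain open.

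## Appendix A: Proof of Lemma 1

(a) Let $j$ be the strongest rival and let $\eta\in(0,1)$. By offering $\min\{m(a_s),(1-\eta)a_j+\eta a_s\}$ in each slot, seller $s$ always wins and remains the strict leader. His payoff tends to $V_s^{\rm NE}(X)$ as $\eta\to0$.

(b) The leader $\ell$ sells forever, which gives the values. No other seller can undercut him, and he wins ties. Any winning offer gives him at most $\lambda\pi_\ell^{\rm NE}+\delta T_\ell V_\ell^{\rm NE}=V_\ell^{\rm NE}$. Losing to $j$ gives $\delta T_jV_\ell^{\rm NE}\le V_\ell^{\rm NE}$ by (F1). A slot without a sale gives $\delta V_\ell^{\rm NE}$.

(c) For $s\ne\ell$, both $V_s^{\rm NE}$ and $\pi_s^{\rm NE}$ vanish. For $s=\ell$, (F1) and (F2) give
$$\pi_\ell^{\rm NE}\le T_\ell^t\pi_\ell^{\rm NE}\le\pi_\ell^{\rm NE}+C\lambda t/|X|.$$
The claim follows from $\sum_tt\delta^t\le h^2$. ∎

## Appendix B: Proof of Lemma 2

Write $V=V_s$. Let $w=\lambda\pi_s^{\rm mon}+\delta T_sV$ be the value of winning at the monopoly price, and let $l=\delta T_jV$ be the value of losing. We first show that
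$$\min\{w,l\}\le V\le\max\{w,l\}.\tag{7}$$
Each outcome of the slot is worth at most $\max\{w,l,\delta V\}$. Since $w,l\ge0$, this gives the upper bound. A viable seller who offers $m(a_s)$ receives either $w$ or $l$, which gives the lower bound. A seller who is not viable remains so when his rival sells, and then $V=l=0$.

Let $A=(V-w)^+$ and $B=(l-V)^+$. By (7), $A+B=(l-w)^+$. Since $T_s$ and $T_j$ commute,
$$l-w=\delta T_j(V-w)+\delta T_s(l-V)-\lambda\left(\pi_s^{\rm mon}-\delta T_j\pi_s^{\rm mon}\right).$$
The last bracket is nonnegative by (F1). Hence, at every state,
$$A+B\le\delta T_jA+\delta T_sB.\tag{8}$$

Fix $X$ and define
$$\Sigma_t=\sum_{i=0}^tT_j^iT_s^{t-i}(A+B)(X).$$
Apply (8) to each term. Every resulting term appears in $\Sigma_{t+1}$, and none appears twice. Therefore $\Sigma_t\le\delta\Sigma_{t+1}$. As $A$ and $B$ are bounded, $\Sigma_t$ grows at most linearly in $t$, so $\Sigma_0\le\delta^t\Sigma_t\to0$. Thus $B(X)=0$, which is the claim. ∎

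## Appendix C: Proof of Lemma 3

Let $\mathcal Y(X)$ be the support of the winning adjusted price at $X$. Define
$$\Phi(y,X)=\Big(1-\frac{a_1(X)}y\Big)^+\Big(1-\frac{a_2(X)}y\Big)^+.$$
Let $\Phi^*\le1$ be its supremum over all $X$ and all $y\in\mathcal Y(X)$. Suppose, for a contradiction, that $\Phi^*>0$.

Choose a state $X$, and a number $y$ slightly below a point of $\mathcal Y(X)$, such that $\Phi(y,X)>\delta\Phi^*$. Then $\max\{a_1,a_2\}<y<\rho$, and a sale above $y$ has positive probability at $X$. Put $\theta=\Phi^*/\Phi(y,X)\in[1,1/\delta)$.

*Step 1: Later margins are not much larger.* Fix $s$ and consider the states $X'=X+\kappa e_j$ with $\kappa\ge0$. We claim that if $s$ sells at $y'\in\mathcal Y(X')$, then
$$g(y',a_s(X'))\le\theta\,G(y,a_s(X)).\tag{9}$$
For $y'\le y$, this follows from $a_s(X')\ge a_s(X)$. For $y'>y$, we have $1-a_j(X')/y'\ge1-a_j(X)/y>0$. Together with $\Phi(y',X')\le\theta\Phi(y,X)$, this gives
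$$1-a_s(X')/y'\le\theta\left(1-a_s(X)/y\right).$$
Multiplying by $\rho-y'\le\rho-y$ proves (9).

*Step 2: Both sellers strictly prefer to win.* Let $\Gamma=\lambda\theta G(y,a_s(X))>0$, and define
$$D=V_s-\delta T_sV_s,\qquad N_s=\delta T_jV_s-\delta T_sV_s.$$
As in the upper bound of (7), inequality (9) gives $D\le\max\{\Gamma,N_s\}$ at all the states $X'$. By commutativity and Lemma 2,
$$N_s=\delta T_jD-\delta T_s(V_s-\delta T_jV_s)\le\delta T_jD.$$
Hence the supremum $\bar N$ of $N_s$ over these states satisfies $\bar N\le\delta\max\{\Gamma,\bar N\}$. It follows that
$$N_s(X)\le\delta\Gamma<\lambda G(y,a_s(X)).\tag{10}$$

*Step 3: Undercutting.* At $X$, an offer $z$ by seller $s$ is worth
$$\delta T_jV_s+H_s(z)\left(\lambda g(z,a_s)-N_s\right),\tag{11}$$
where $H_s(z)$ is its winning probability. The offer $\min\{y,m(a_s)\}$ wins with positive probability. So (10) gives $V_s>\delta T_jV_s\ge0$ for both sellers.

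Making no offer yields an average of $\delta T_jV_s$ and $\delta V_s$, which is less than $V_s$. Thus both sellers offer almost surely. By (11), there is $\eta>0$ such that every optimal offer satisfies $H_s(z)\ge\eta$ and $\lambda g(z,a_s)>N_s$.

Let $\bar z>y$ be the largest point in the two supports. One seller has optimal offers arbitrarily close to $\bar z$. These win with probability at least $\eta$, so his rival has an atom at $\bar z$. That atom is optimal and wins with positive probability, so both sellers have atoms at $\bar z$.

One of them loses this tie with positive probability. By (11), he gains by offering slightly less, which is feasible because $\bar z>\max\{a_1,a_2\}$. This contradiction proves the lemma. ∎

## Appendix D: Proof of Theorem 1

Let $r_1(X)>r_2(X)$, and let $A_t$ be the number of arrivals before slot $t$. By Lemma 3 and (F1), the margin of seller 1 in slot $t$ is at most
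$$\pi_1^{\rm NE}(X[t])\le\pi_1^{\rm NE}(X+A_te_1).$$
These bounds sum to the payoff $V_1^{\rm NE}(X)$. By Lemma 1(a), he earns at least this much. So the bound is attained almost surely in the first slot.

Since $\pi_1^{\rm NE}(X)>0$, seller 1 serves that slot. By Lemma 3 and the strict concavity of $g$, his offer is $\min\{a_2,m(a_1)\}$. Multiplying by $r_1$ gives the stated price. He remains the strict leader, so the argument repeats. ∎

## Appendix E: Proof of Lemma 4

*Step 1: One slot.* Fix a state. Let $U_{is}$ be arbitrary numbers, representing the continuation value of $i$ when $s$ sells. We find a viable seller $s$, a seller $j\ne s$, and $y\in[a_s,\rho]$ such that:

- **(E1)** for every $i\ne s$, either $y\le a_i$ or $\lambda G(y,a_i)+U_{ii}\le U_{is}$;
- **(E2)** if $y<\rho$, then $a_j\le y$ and $\lambda G(y,a_s)+U_{ss}\ge U_{sj}$.

For each $y\in[c,\rho]$, form a directed graph on the viable sellers. It has an edge $i\to s$ when $i\ne s$, $a_i<y$, and $\lambda G(y,a_i)+U_{ii}>U_{is}$. The set of $y$ at which a given edge is present is relatively open and upward closed. There are no edges at $y=c$.

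If the graph at $\rho$ is acyclic, take $y=\rho$, a seller $s$ with no incoming edge, and any $j\ne s$.

Otherwise, let $y<\rho$ be the infimum of the levels with a cycle. The graph at $y$ is acyclic. Just above $y$, the graph is constant and has a cycle. Let $Z$ be the set of vertices from which a cycle can be reached in this upper graph.

Choose $s\in Z$ with no incoming edge from $Z$ at level $y$. A vertex with an edge to $s$ would belong to $Z$, so $s$ has no incoming edge at level $y$. This gives (E1). In the upper graph, $s$ has an edge to some $j\in Z$, and $j$ also has an outgoing edge. Letting the level decrease to $y$ gives $a_s\le y$ and (E2).

Now let $s$ offer $\min\{y,m(a_s)\}$ and win ties, and let $j$ offer $y$ if $y<\rho$. By (E1), nobody gains by undercutting $s$. His offer is his best winning offer, and by (E2) he does not gain by losing to $j$.

*Step 2: All free states.* For each integer $M$, set the values to zero at states with $|X|>M$. Define play and values at the other states by backward induction on $|X|$. Use the prescribed play at scheduled and broken states, and use Step 1 with $U_{is}=\delta T_sV_i(X)$ at free states. The induction is valid because some seller sells at every state.

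The values are uniformly bounded and there are countably many states. Along a subsequence $M\to\infty$, all values and all triples $(s,j,y)$ therefore converge. By bounded convergence, the limit values solve the payoff equations of the limit profile, and hence are its payoffs.

Conditions (E1) and (E2) are preserved in the limit. Finally, a seller who makes the only offer and withdraws it receives $\delta V_s\le V_s$. ∎

## Appendix F: Proof of Lemma 5

Let $4\mu>0$ be the smallest slack in (A3) over the compact segments $J_\iota$. Start from a scheduled state $X$. Let $A_t$ be the number of arrivals in the first $t$ slots, and let $R_t$ be the undiscounted profit of seller $i$ in those slots.

Fix $M>0$. By the law of large numbers, with probability $1-o(1)$,
$$\max_{t\le Mh}|A_t-\lambda t|=o(h).$$
By (4) and (6), with probability $1-o(1)$ none of the first $\lambda Mh/(\gamma L)+3$ runs has excess above $W$. Let $\mathcal E$ be the intersection of these two events.

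On $\mathcal E$, each complete run has at least $2\gamma L$ transactions, so these runs cover the first $Mh$ slots. During these slots:

- the state stays scheduled, and only the first run can be guarded;
- the shares move by $O(h/n)=o(1)$;
- each complete cycle has $L+O(W+1)$ transactions, of which $L\sigma_i+O(W+1)$ belong to seller $i$;
- the incomplete cycles have $O(L)=o(h)$ transactions.

Consequently, for $t\le Mh$, the first $t$ slots contain $(\lambda t+o(h))/L$ complete cycles. A cycle that uses interval $\iota$ pays seller $i$ the amount $L(v_i^\iota(X)+o(1))$, except possibly the first cycle. For each interval that is used, $X/|X|$ is within $o(1)$ of $J_\iota$. Hence on $\mathcal E$,
$$R_t\ge\lambda t\left(\pi_i^{\rm NE}(X)+3\mu\right)-o(h)\qquad(t\le Mh).$$

Since $V_i(X)=(1-\delta)\sum_{t\ge1}\delta^{t-1}\,\mathbb ER_t$ and $R_t\ge0$,
$$\frac{V_i(X)}{\lambda h}\ge\left(1-(1+M)e^{-M}\right)\left(\pi_i^{\rm NE}(X)+3\mu\right)-o(1).$$
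A large fixed $M$ gives the first claim.

From $X^\circ$, all these cycles use the first interval, because $h=o(n)$. Thus $R_t=\lambda t\,v_i^1(x^\circ)+o(h)$ on $\mathcal E$. We always have $R_t\le\rho A_t$, and for $t\le Mh$,
$$\mathbb E[A_t;\mathcal E^c]=\lambda t-\mathbb E[A_t;\mathcal E]=o(h).$$
The terms with $t>Mh$ contribute at most $\rho(1+M)e^{-M}+o(1)$ to the normalized payoff. Letting $M\to\infty$ proves the second claim. ∎

## Appendix G: Proof of Lemma 6

Let $X$ belong to round $k$, and let $X[t]$ be the path from $X$ under the profile.

*Part (a).* Put $D=V_i-\delta T_jV_i$. Let $\tau$ be the first time at which $j$ is active or the state is not scheduled. At most $S$ rounds are involved, so $\tau=O(L)$ and $\delta^\tau=1-o(1)$. By the description of runs, there are three cases:

- **(I)** $X[\tau]$ is scheduled and starts a run of $j$. This has probability $1-o(1)$, and then $|X[\tau]|-|X|=O(L)$.
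- **(II)** $X[\tau]$ is broken.
- **(III)** $X[\tau]$ is free. This has probability $O(\epsilon)$.

Let $d=Q_j^{k+1}+W-X_j$. Since $j$ is not active, $0\le d\le W$. For $\kappa\le d$ and $t<\tau$, the state $X[t]+\kappa e_j$ is scheduled, with the same active seller and the same guard status as $X[t]$. By (F1), the margin of seller $i$ is no larger there.

Let $R\ge0$ be the discounted profit of $i$ before $\tau$. Using the same arrivals for both paths, we obtain
$$V_i(X)=\mathbb E\left[R+\delta^\tau V_i(X[\tau])\right],$$
$$V_i(X+\kappa e_j)\le\mathbb E\left[R+\delta^\tau V_i(X[\tau]+\kappa e_j)\right]\qquad(\kappa\le d).$$
With $K$ independent of the path, it follows that
$$D(X)\ge\mathbb E\left[\delta^\tau D(X[\tau])\right]+\delta\,\mathbb E\left[\delta^\tau V_i(X[\tau]+Ke_j)-V_i(X+Ke_j);\ K>d\right].\tag{12}$$

Consider the first term of (12).

- In case (I), seller $j$ sells at $X[\tau]$, so $D(X[\tau])\ge0$.
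- In case (II), further sales by $j$ leave the state broken. Lemma 1(b), Lemma 1(c), and (F2) give $D(X[\tau])\ge-O(h^2/n)$.
- In case (III), $D(X[\tau])\ge-\lambda\rho h$.

The first term is therefore at least $-O(h\epsilon)$.

For the second term, fix $K=\kappa$ with $d<\kappa\le\gamma L$. The state $X+\kappa e_j$ is broken, so
$$V_i(X+\kappa e_j)\le\lambda h\left(\pi_i^{\rm NE}(X)+o(1)\right).$$
In case (I), the state $X[\tau]+\kappa e_j$ is scheduled. By Lemma 5 and (F2),
$$V_i(X[\tau]+\kappa e_j)\ge\lambda h\left(\pi_i^{\rm NE}(X)+\mu-o(1)\right).$$
In the other cases this value is nonnegative. So the expected difference given $K=\kappa$ is at least $\lambda h(\mu-o(1))$.

By (4), these values of $\kappa$ have probability at least $\beta-o(1/h)$, and the values $\kappa>\gamma L$ contribute at least $-o(1)$. Since $h\epsilon\ge1$,
$$D(X)\ge\lambda h\beta\left(\mu-o(1)\right)-O(h\epsilon).$$
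By (3), this tends to infinity.

*Part (b).* Put $D=V_S-\delta T_SV_S$. Let $\tau=O(L)$ be the end of the current run, and let $d=Q_S^{k+1}-1-X_S$. Since $X$ is not guarded, $d\ge\gamma L$.

For $\kappa\le d$ and $t<\tau$, the state $X[t]+\kappa e_S$ is scheduled with the same active runner. The gatekeeper earns nothing before $\tau$ on either path. Hence (12) holds with $i=j=S$. Its second term is at least $-\lambda\rho h\,\mathbb P(K>\gamma L)=-o(1)$.

With probability $1-o(1)$, the gatekeeper is active at $X[\tau]$, and then
$$D(X[\tau])=\lambda\pi_S^{\rm mon}(X[\tau])=\lambda\pi_S^{\rm mon}(X)-o(1).$$
Otherwise $X[\tau]$ is broken, and so is $X[\tau]+\kappa e_S$ for every $\kappa\le d$. The gatekeeper's value is zero at broken states, so $D(X[\tau])\ge-\lambda\rho h\,\mathbb P(K>\gamma L)=-o(1)$. Substituting into (12) proves the claim. ∎

## Appendix H: Proof of Lemma 7

Lemma 4 covers the free states. The broken states are closed under sales by sellers other than $S$, and $S$ is never among the top two there. So Lemma 1(b) covers them. At a scheduled state, we check each seller. A deviation by an inactive seller matters only if he wins.

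*An inactive seller $j<S$.* Winning gives at most $\lambda\rho+\delta T_jV_j$. This is below $V_j$ by Lemma 6(a).

*An inactive gatekeeper.* At a guarded state he cannot win. Otherwise he must offer less than $m(a_s)$, where $s$ is the runner. By (A1), $m(a_s)<m(a_S)$. Strict concavity and compactness give a constant $\mu'>0$ with
$$G(m(a_s),a_S)\le\pi_S^{\rm mon}-\mu'.$$
By Lemma 6(b), winning is unprofitable.

*The active seller $s$.* His offer is his best winning offer. If there is no backup, withdrawing it gives $\delta V_s\le V_s$. If there is a backup $j$, losing gives $\delta T_jV_s<V_s$ by Lemma 6(a). ∎

## Appendix I: Proof of Theorem 2

(a) Lemma 1(a) and (c) give $v_s\ge\pi_s^{\rm NE}(x^\circ)$. Let
$$f_s=(1-\delta)\sum_t\delta^t\,\mathbb P(s\text{ serves slot }t),$$
so that $\sum_sf_s\le1$. By (F2), the normalized payoff of $s$ is at most $f_s\pi_s^{\rm mon}(X^\circ)+O(h/n)$. This gives the remaining inequality.

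(b) First let $v\in\mathcal V(x^\circ)$ satisfy $v_s>\pi_s^{\rm NE}(x^\circ)$ for all $s$. In this paragraph, all quantities are evaluated at $x^\circ$. Let $j<S$ be the seller ranked second. Set
$$\sigma_s^1=v_s/\pi_s^{\rm mon}\quad(s\ne j),\qquad\sigma_j^1=1-\sum_{s\ne j}\sigma_s^1\ge v_j/\pi_j^{\rm mon}.$$
Choose $\bar y_j^1\in(a_j,m(a_j)]$ such that $\sigma_j^1G(\bar y_j^1,a_j)=v_j$, and let the other caps be infinite. Then $v^1(x^\circ)=v$. Conditions (A1)–(A3) hold at $x^\circ$, with the leader as the backup for $j$.

Make the first interval short enough that these conditions hold on $J_1$, and that its endpoint $x^1$ lies in $\Omega$. On a second and final interval, use $\sigma^2=x^1$ and infinite caps. Then $J_2=\{x^1\}$, and (1) and (2) show that the plan is admissible. Lemmas 5 and 7 give pure MPE whose normalized payoffs tend to $v$.

By (2), the point $(x_s^\circ\pi_s^{\rm mon}(x^\circ))_s$ is of the type just treated. By convexity, such points are dense in $\mathcal V(x^\circ)$. A diagonal argument completes the proof. ∎

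## Appendix J: Proof of Theorem 3

*Step 1: The set $\Omega$ is path connected.* Take $x\in\Omega$ with a strict leader $\ell$ and a runner-up $j$. Put $y=a_j$ and $\theta=r_\ell/r_j>1$. Condition (2) implies $\pi_\ell^{\rm NE}<\pi_\ell^{\rm mon}$, that is, $\theta y<\rho$. In this range,
$$\pi_\ell^{\rm NE}=(1-1/\theta)(\rho-y),\qquad\pi_\ell^{\rm mon}-\pi_\ell^{\rm NE}=\big(\sqrt\rho-\sqrt{\theta y}\big)^2/\theta.$$
So (2) is equivalent to
$$\frac1{1-1/\theta}\cdot\left(1-\frac{(\sqrt\theta-1)\sqrt y}{\sqrt\rho-\sqrt y}\right)\cdot\frac{\sqrt\rho-\sqrt{\theta y}}{\sqrt\rho+\sqrt y}\ >\ \frac{\omega_\ell\sum_{i\ne\ell}x_i}{\omega_jx_j}.$$

Reduce $x_\ell$ continuously, keeping the ratios of the other coordinates fixed, until $r_\ell=r_j$. The right side is constant. Both $\theta$ and $y$ decrease, so each of the three positive factors on the left increases. Condition (1) is also preserved. The path thus stays in $\Omega$ and ends at a tie for the top, where (2) is automatic.

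Now fix a reputation vector $\bar r$ with $c/\rho<\bar r_S<\bar r_1=\dots=\bar r_{S-1}$. In reputation coordinates, the segment from the tied point to $\bar r$ preserves both (1) and the tie. This proves connectedness.

The set $\Omega$ contains a neighborhood of the share vector that corresponds to $\bar r$. It therefore contains every strict ranking of the sellers $1,\dots,S-1$.

*Step 2: Proof of (a).* Along a path in $\Omega$, choose closely spaced points $x^0=x^\circ,x^1,\dots,x^I=x^*$. On the interval $[2^{\iota-1}-1,\,2^\iota-1)$, use the shares $\sigma^\iota=2x^\iota-x^{\iota-1}$. Then $\xi(2^\iota-1)=2^\iota x^\iota$, so $J_\iota$ is the segment from $x^{\iota-1}$ to $x^\iota$. From time $2^I-1$ onward, use the shares $x^*$. Let all caps be infinite.

Conditions (1) and (2) have uniform slack near the compact path. If the spacing is fine enough, then each $\sigma^\iota$ lies in $\Delta$ and is close to every point of $J_\iota$. The plan is therefore admissible, and Lemma 7 gives a pure MPE.

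Since $W=K_{\max}-1$, no run has excess above $W$. On the equilibrium path, the state is always scheduled and never guarded. Every sale is thus at the monopoly price, and the shares converge to $x^*$ by (5).

*Step 3: Proof of (b).* Let $R_t$ be the profit of seller $s$ in the first $t$ slots. The variables
$$R_{t+1}-R_t+\delta V_s(X[t+1])-V_s(X[t])$$
are bounded martingale differences. Hence, almost surely as $t\to\infty$,
$$R_t=(1-\delta)\sum_{t'<t}V_s(X[t'])+o(t).$$

Suppose that the shares converge to $x^*$. Lemma 1 gives $(1-\delta)V_s\ge\lambda\pi_s^{\rm NE}$ at every state, so $\liminf R_t/t\ge\lambda\pi_s^{\rm NE}(x^*)$.

On the other hand, seller $s$ completes at most $(\lambda x_s^*+o(1))t$ transactions, and his margins are asymptotically at most $\pi_s^{\rm mon}(x^*)$. So $\limsup R_t/t\le\lambda x_s^*\pi_s^{\rm mon}(x^*)$. The two bounds prove (b). ∎
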